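\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\CP}{C_{\mathrm P}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Hess}{Hess}

\begin{document}
\title{The critical field for relaxation in the spherical spin glass model}
\author{Claude}
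\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Poincar\'e constant of the 2-spin spherical Sherrington--Kirkpatrick model with a Gaussian external field of strength $h$. This constant is the relaxation time of the Langevin dynamics. For fixed temperature $0<T<1$ and $h=HN^{-1/6}$, with $H$ in a compact subset of $(0,\infty)$, we prove lower and upper bounds that match up to constant factors, outside a set of disorder samples of arbitrarily small probability. They exhibit a transition at an explicit, sample-dependent value $H_c$. The relaxation time is exponential in $N^{1/3}$ below $H_c$, of order $N^{2/3}$ above $H_c$, and of order $N^{7/9}$ in a window of width $N^{-2/9}$ around it. For every fixed $H>0$, the slow and the fast behavior both have positive limiting probability. For bounded $h\gg N^{-1/6}$ and $T<1$, and for fixed $h>0$ at any temperature, we find the relaxation time with its leading constant. These results determine how far the overlap fluctuation estimates of Baik, Collins-Woodfin, Le Doussal and Wu can be strengthened to an inequality for all observables.
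\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{The model and the question}

An external field simplifies a spin glass. It favors one of the competing states and, if it is strong enough, removes the others. These two effects can occur at very different field strengths. This paper locates the second one for the spherical Sherrington--Kirkpatrick (SSK) model.

The spin $\sigma$ lies on the sphere of radius $\sqrt N$ in $\R^N$ and has energy
\[
 \cH(\sigma)=-\tfrac12\,\sigma\cdot M\sigma-h\,\mathbf g\cdot\sigma .
\]
The Gibbs measure has density proportional to $e^{-\beta\cH}$, where $\beta=1/T$, and $\langle\cdot\rangle$ denotes the thermal average. For a probability measure $\nu$ on a Riemannian manifold, let $\CP(\nu)$ be the best constant in the Poincar\'e inequality
\[
 \Var_\nu f\le \CP(\nu)\int|\nabla f|^2\dd\nu .
\]
We write $\tau_N$ for the Poincar\'e constant of the Gibbs measure. It is the inverse spectral gap of the Langevin generator $\Delta-\beta\nabla\cH\cdot\nabla$, and we call it the relaxation time.

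Baik, Collins-Woodfin, Le Doussal and Wu \cite{BCLW} computed the thermal fluctuations of three overlaps as $h\to0$. In their description of the low temperature phase, the spin lies on a double cone at $h=0$ and on a single cone once $h\gg N^{-1/2}$. At $h\sim N^{-1/6}$, the squared overlap with the ground state has thermal variance of order $N^{-1/3}$. A bound $\tau_N=O(N^{2/3})$ would give this variance estimate together with one for every other observable. We ask when such a bound is true, and how badly it fails otherwise.

\subsection{Assumptions on the disorder}

The matrix $M$ is drawn from the Gaussian orthogonal ensemble (GOE), with $\E M_{ij}^2=(1+\delta_{ij})/N$, and $\mathbf g$ is an independent standard Gaussian vector. Let $\lambda_1>\dots>\lambda_N$ and $\mathbf u_1,\dots,\mathbf u_N$ be the eigenvalues and unit eigenvectors of $M$. As in \cite{BCLW}, set
\[
 a_i=N^{2/3}(\lambda_i-2),\qquad n_i=\mathbf u_i\cdot\mathbf g,\qquad
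 s_j(z)=\int_{-2}^2\frac{\sqrt{4-x^2}}{2\pi(z-x)^j}\dd x .
\]
The $n_i$ are independent standard Gaussians, independent of the eigenvalues. The temperature does not depend on $N$.

\subsection{Summary of prior research}

The SSK model was introduced by Kosterlitz, Thouless and Jones \cite{KTJ}, and Baik and Lee \cite{BL} found its free energy fluctuations at $h=0$. The scale $h\sim N^{-1/6}$ was identified by Fyodorov and Le Doussal \cite{FLD}. They showed that the mean number of local minima of $\cH$ drops from two to one on this scale, and they expressed it through the Tracy--Widom distribution. Equilibrium fluctuations in a vanishing field were then studied in \cite{BCLW,Kiv,LS,CW}, and near $T=1$ in \cite{CWL}. These papers concern the landscape, the free energy and the overlaps.

The closest dynamical work is that of Cugliandolo and Dean \cite{CD}. Working at the physics level of rigor, at zero temperature and with $N=\infty$, they found that a fixed field ends aging after a characteristic time. Theorem \ref{thm:macro} is a counterpart of their finding for the spectral gap at positive temperature. Without a field, aging in a soft version of the model was proved by Ben Arous, Dembo and Guionnet \cite{BDG}, and finite size effects at $T=0$ are discussed in \cite{BPCS}.

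For $p$-spin spherical models with $p\ge3$, Gheissari and Jagannath \cite{GJ} proved that the gap has order one at high temperature and is exponentially small at low temperature. More recent results include lower bounds on the relaxation time of mixed models \cite{BK} and mixing times for spiked matrix models \cite{GGY}. We do not know of an earlier determination of the SSK spectral gap at $T<1$ in the fields considered here.

\subsection{Method of analysis}

We lower the top $k$ eigenvalues of $M$ to $\lambda_{k+1}$ by a Hubbard--Stratonovich transform. This writes the Gibbs measure as a mixture of models with a degenerate top eigenvalue. Bauerschmidt and Bodineau \cite{BB} used such mixtures to prove functional inequalities at high temperature, and a low rank version appears in \cite{KLR}.

At low temperature the components of our mixture need not have positive curvature, so the main work is to prove Poincar\'e inequalities for them. Lemma \ref{lem:double} treats a double eigenvalue. It rests on a log-concavity reminiscent of the hidden convexity of quadratic optimization on a sphere \cite{BT}, and it reduces the problem at $h\sim N^{-1/6}$ to one dimension. Lemma \ref{lem:multi} treats high multiplicity, with a constant that becomes sharp as $k\to\infty$. It starts from the standard comparison with a Schr\"odinger operator (see, e.g., \cite{Hel}), which we bound using an explicit vector field. Both lemmas are deterministic, and their constants do not depend on $N$. We do not use the non-rigorous computations of \cite{BCLW}.

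\subsection{Organization of the paper}

Section \ref{sec:results} states the results. Section \ref{sec:mixture} gives the mixture representation and Section \ref{sec:rmt} the random matrix estimates. Sections \ref{sec:meso} and \ref{sec:macro} treat $h\sim N^{-1/6}$ and $h\gg N^{-1/6}$, respectively. The appendix derives the distribution of the critical field.

\section{Highlights of the results}\label{sec:results}

\subsection{Results for a mesoscopic field}

For $0<T<1$ define the sample-dependent quantities
\begin{equation}\label{eq:Hc}
 S(z)=\sum_{i=1}^N\frac{n_i^2}{(z-a_i)^2},\qquad
 H_c^2=\frac{1-T}{\min_{a_2<z<a_1}S(z)},\qquad
 \cB(H)=\frac1{2T}\int_{a_2}^{a_1}\big(1-T-H^2S(z)\big)_+\dd z .
\end{equation}
Thus $\cB(H)>0$ exactly when $H<H_c$. For $K\ge1$, let $\cE_K$ be the event that $a_1-a_2$, $|n_1|$ and $|n_2|$ lie in $[K^{-1},K]$ and that
\begin{equation}\label{eq:good}
 \sum_{i\ge3}\frac{1+n_i^2}{(a_2-a_i)^{7/4}}\le K,\qquad
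 \Big|\sum_{i\ge3}\frac1{a_2-a_i}-N^{1/3}\Big|\le K .
\end{equation}
Lemma \ref{lem:good} shows that $\liminf_N\PP(\cE_K)\to1$ as $K\to\infty$. We write $X\asymp Y$ if $X=\vartheta Y$ with $\vartheta$ between two positive constants. In particular, $X$ and $Y$ then have the same sign.

\begin{theorem}\label{thm:meso}
Fix $0<T<1$ and $K\ge1$. Let $h=HN^{-1/6}$ and $\e=|H-H_c|+N^{-2/9}$. For $N\ge N_0(T,K)$, every sample in $\cE_K$ and every $H\in[K^{-1},K]$,
\begin{equation}\label{eq:main}
 \tau_N\asymp
 \begin{cases}
 N^{2/3}\e^{-1/2}\exp\big(N^{1/3}\cB(H)\big)&\text{if }H\le H_c,\\[2pt]
 N^{2/3}+N^{1/3}\e^{-2}&\text{if }H\ge H_c .
 \end{cases}
\end{equation}
In the first case, $\cB(H)\asymp(H_c-H)^{3/2}$. All constants depend only on $T$ and $K$.
\end{theorem}

The estimate is uniform in $H$, so the field may be tuned to the sample. In particular $\tau_N\asymp N^{7/9}$ when $|H-H_c|=O(N^{-2/9})$. If instead $H$ is fixed in advance, the samples split into two classes.

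\begin{corollary}\label{cor:law}
Fix $0<T<1$ and $H>0$, and let $h=HN^{-1/6}$ and $u=H^2/(1-T)$. Suppose that $N^{-2/3}\theta_N\to\infty$ and $N^{-1/3}\log\theta_N\to0$. Then
\begin{equation}\label{eq:law}
 \lim_{N\to\infty}\PP(\tau_N>\theta_N)=\lim_{N\to\infty}\PP(H<H_c)
 =2e^{-u^3/24}\,\E\big[e^{u\,\mathrm{TW}/2}\big]-1,
\end{equation}
where $\mathrm{TW}$ has the GOE Tracy--Widom distribution. The limit lies strictly between $0$ and $1$.
\end{corollary}

The function of $u$ in \eqref{eq:law} comes from the count of minima in \cite{FLD}. What is new is that it governs relaxation at positive temperature.

\subsection{Results for stronger fields}

For $h>0$, let $\gamma_0>2$ be the solution of $Ts_1(\gamma_0)+h^2s_2(\gamma_0)=1$. This is the deterministic saddle point of \cite{BCLW}.

\begin{theorem}\label{thm:macro}
Suppose either that $0<T<1$ and $h=h_N$ is bounded with $hN^{1/6}\to\infty$, or that $T>0$ and $h>0$ are fixed. Then
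\[
 \frac{\gamma_0-2}{T}\,\tau_N\longrightarrow1\qquad\text{in probability.}
\]
In particular, if $T<1$ and $N^{-1/6}\ll h\ll1$, then $h^4\tau_N\to4T(1-T)^2$ in probability.
\end{theorem}

\begin{table}[ht]
\renewcommand{\arraystretch}{1.4}
\centering
\begin{tabular}{l|l|c}
Case & Relaxation time $\tau_N$ & Theorem\\ \hline
$h>0$ fixed & $(1+o(1))\,T/(\gamma_0-2)$ & \ref{thm:macro}\\
$N^{-1/6}\ll h\ll1$ & $(1+o(1))\,4T(1-T)^2h^{-4}$ & \ref{thm:macro}\\
$h=HN^{-1/6}$, $H-H_c\asymp1$ & order $N^{2/3}$ & \ref{thm:meso}\\
$h=HN^{-1/6}$, $|H-H_c|=O(N^{-2/9})$ & order $N^{7/9}$ & \ref{thm:meso}\\
$h=HN^{-1/6}$, $H_c-H\asymp1$ & order $N^{2/3}\exp(N^{1/3}\cB(H))$ & \ref{thm:meso}
\end{tabular}
\caption{The relaxation time for $0<T<1$. The last three rows hold on $\cE_K$ for $H\in[K^{-1},K]$, and we do not determine their leading constants. Fields $h\ll N^{-1/6}$ are not treated.}
\end{table}

\subsection{Relation to the overlaps}

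For fixed $h>0$, the computation in \cite[Section 9.1]{BCLW} corresponds to a thermal variance $T/(\gamma_0-2)$ for $\mathbf u_1\cdot\sigma$. Theorem \ref{thm:macro} shows that this overlap is asymptotically extremal: no observable has a larger ratio of variance to mean squared gradient.

For $h=HN^{-1/6}$, the observable $\mathfrak O=(\mathbf u_1\cdot\sigma)^2/N$ satisfies $|\nabla\mathfrak O|^2\le4/N$. Above $H_c$, Theorem \ref{thm:meso} therefore extends the variance bound $O(N^{-1/3})$ of \cite[Section 9.2]{BCLW} to a Poincar\'e inequality. Below $H_c$, this extension fails by a stretched exponential factor. By Corollary \ref{cor:law}, no fixed $H$ is large enough to give even a polynomial bound on $\tau_N$ with probability tending to one.

The formulas of \cite{BCLW} give no sign of this transition. They involve only the root $z>a_1$ of the equation $H^2S(z)=1-T$, and that root is analytic in $H$. For $H<H_c$ the same equation has two more roots in $(a_2,a_1)$. They describe a metastable state and the barrier that protects it, and they merge at $H=H_c$.

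\section{Mixture representation}\label{sec:mixture}

\subsection{Setup}

Let $x_i=\pm\mathbf u_i\cdot\sigma/\sqrt N$, where the sign is that of $n_i$. The law of $x$ on the unit sphere is
\[
 \mu(\mathrm dx)\propto\exp\Big(\sum_i\big(\tfrac12A_ix_i^2+B_ix_i\big)\Big)\dd x,
 \qquad A_i=\beta N\lambda_i,\quad B_i=\beta h\sqrt N|n_i| ,
\]
and $\tau_N=N\CP(\mu)$. For $2\le j<N$ we use the coordinates
\begin{equation}\label{eq:coord}
 x=(r\theta,y),\qquad \theta\in S^{j-1},\quad y\in\R^{N-j},\quad r=\sqrt{1-|y|^2}.
\end{equation}
In them the surface measure is $r^{j-2}\dd\theta\dd y$ and the metric is $r^2\mathrm d\theta^2+\Gamma$, where $\Gamma=I+yy^{\mathsf T}/r^2$.

We need three classical facts.
\begin{itemize}
\item (Bounded perturbation \cite{BGL}.) Multiplying a density by a function with values in $[C^{-1},C]$ changes the Poincar\'e constant, for any fixed metric, by a factor of at most $C^2$.
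\item (Brascamp--Lieb; see \cite{BoL}.) If $\nu\propto e^{-V}\dd y$ on an open convex set and $\Hess V>0$, then $\Var_\nu f\le\int\nabla f\cdot(\Hess V)^{-1}\nabla f\dd\nu$.
\item (Muckenhoupt \cite{Muc}.) Let $\nu\propto e^{W}\dd s$ on an interval containing a point $s_*$, and put
\[
 \cM_-=\sup_{s<s_*}\int_{s'<s}e^{W}\int_s^{s_*}e^{-W},\qquad
 \cM_+=\sup_{s>s_*}\int_{s'>s}e^{W}\int_{s_*}^se^{-W}.
\]
The best constants in Hardy's inequality on the two sides of $s_*$ lie in $[\cM_\pm,4\cM_\pm]$. Hence
\begin{equation}\label{eq:muck}
 \nu(s>s_*)\,\cM_-\le\CP(\nu)\le4\max(\cM_-,\cM_+).
\end{equation}
The lower bound uses that $\Var_\nu f\ge\nu(s>s_*)\,\nu(f^2)$ when $f$ vanishes for $s\ge s_*$.
\end{itemize}

\subsection{Lowering the top eigenvalues}

Fix $1\le k\le N-2$. Let $x'$ and $B'$ be the first $k$ coordinates of $x$ and $B$, and set
\[
 Q=\diag(A_i-A_{k+1})_{i\le k},\qquad \Delta=A_1-A_{k+1},\qquad D_i=A_{k+1}-A_i\quad(i>k).
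\]
Take $x\sim\mu$ and an independent standard Gaussian $\xi\in\R^k$, and let $\zeta$ be the law of
\begin{equation}\label{eq:v}
 v=B'+Qx'+Q^{1/2}\xi .
\end{equation}
Expand the square in the joint density of $(x,v)$ and use $|x|=1$. The conditional law of $x$ given $v$, and the law of $v$, are
\begin{equation}\label{eq:muv}
 \mu_v(\mathrm dx)=\frac1{Z_v}\exp\Big(v\cdot x'+\sum_{i>k}\big(B_ix_i-\tfrac12D_ix_i^2\big)\Big)\dd x,
 \qquad
 \zeta(\mathrm dv)\propto Z_v\,e^{-\frac12(v-B')\cdot Q^{-1}(v-B')}\dd v .
\end{equation}

\begin{lemma}\label{lem:mix}
We have $\CP(\zeta)\le\Delta+\Delta^2\CP(\mu)$. If $\CP(\mu_v)\le1/\rho$ for all $v$, then $\CP(\mu)\le\rho^{-1}+\rho^{-2}\CP(\zeta)$. If in addition $\Delta<\rho$, then $\CP(\mu)\le1/(\rho-\Delta)$.
\end{lemma}

\begin{proof}
For a function $\phi(v)$, decompose the variance by conditioning on $x$. The Gaussian Poincar\'e inequality bounds the mean conditional variance by $\Delta\,\zeta(|\nabla\phi|^2)$. The gradient of $\E[\phi\mid x]$ has norm at most $\Delta\,\E[|\nabla\phi|\mid x]$. This proves the first claim.

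For a function $f(x)$, condition on $v$ instead. We have $\nabla_v\mu_v(f)=\Cov_{\mu_v}(f,x')$, and the covariance matrix of $x'$ under $\mu_v$ is at most $\rho^{-1}I$. Thus $|\nabla_v\mu_v(f)|^2\le\rho^{-2}\mu_v(|\nabla f|^2)$, which gives the second claim.

That covariance matrix is $\Hess_v\log Z_v$. If $\Delta<\rho$, the Brascamp--Lieb inequality gives $\CP(\zeta)\le(\Delta^{-1}-\rho^{-1})^{-1}$, and the third claim follows from the second.
\end{proof}

\subsection{Reduction to one dimension}

\begin{lemma}\label{lem:double}
Let $y=(x_3,\dots,x_N)$, and let $\nu\propto\exp(bx_1+B\cdot y-\frac12y\cdot Dy)\dd x$ on the unit sphere, where $b>0$, $B$ is any vector and $D$ is positive semidefinite. Then $\CP(\nu)\le C/b$ for an absolute constant $C$.
\end{lemma}

\begin{proof}
Use \eqref{eq:coord} with $j=2$, and regard $\theta$ as an angle in $(-\pi,\pi)$. Given $y$, its density is proportional to $e^{br\cos\theta}$. For $0\le\theta\le\theta'\le\pi$,
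\[
 \cos\theta-\cos\theta'\ge2\sin^2\tfrac{\theta'-\theta}2\ge2(\theta'-\theta)^2/\pi^2 .
\]
Therefore \eqref{eq:muck} with $s_*=0$ gives
\begin{equation}\label{eq:circle}
 \Var(f\mid y)\le\frac{C}{1+br}\,\E[(\partial_\theta f)^2\mid y]\le\frac Cb\,\E[|\nabla f|^2\mid y].
\end{equation}

The marginal of $y$ has density proportional to $I_0(br)e^{B\cdot y-y\cdot Dy/2}$ on the unit ball. The Bessel function satisfies $I_0(p)\asymp e^p(1+p)^{-1/2}$ for $p\ge0$. By bounded perturbation we may replace $I_0(br)$ by $e^{\phi(r)}$, where $\phi(r)=br-\frac12\log(1+br)$. Since $\Hess_y r=-\Gamma/r$ and $\phi''>0$,
\[
 -\Hess_y\phi(r)=\frac{\phi'}r\,\Gamma-\phi''\frac{yy^{\mathsf T}}{r^2}
 \ge\frac{\phi'-r\phi''}{r}\,\Gamma
 =\frac br\Big(1-\frac{1+2br}{2(1+br)^2}\Big)\Gamma\ge\frac b2\,\Gamma .
\]
The Brascamp--Lieb inequality now shows that every function $F(y)$ satisfies
\begin{equation}\label{eq:marginal}
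 \Var_\nu F\le\frac Cb\,\nu\big(\nabla_yF\cdot\Gamma^{-1}\nabla_yF\big)=\frac Cb\,\nu(|\nabla F|^2).
\end{equation}

Take $F=\E[f\mid y]$. Then
\[
 \nabla_yF=\E[\nabla_yf\mid y]+b\Cov(f,\cos\theta\mid y)\,\nabla_yr .
\]
On the sphere $|\nabla r|\le1$. Applying the first inequality of \eqref{eq:circle} to $f$ and to $\cos\theta$ gives
\[
 b^2\Cov(f,\cos\theta\mid y)^2\le\frac{Cb^2}{(1+br)^2}\,\E[(\partial_\theta f)^2\mid y]\le C\,\E[r^{-2}(\partial_\theta f)^2\mid y].
\]
Hence $|\nabla F|^2\le C\,\E[|\nabla f|^2\mid y]$. Adding \eqref{eq:marginal} to the mean of \eqref{eq:circle} completes the proof.
\end{proof}

When $k=1$, a rotation of the $(x_1,x_2)$-plane puts $\mu_v$ in the form of Lemma \ref{lem:double} with $b=(v^2+B_2^2)^{1/2}\ge B_2$. Lemma \ref{lem:mix} then gives the following statement, which involves no randomness.

\begin{proposition}\label{prop:1d}
Let $k=1$ and $\Delta=A_1-A_2>0$, and suppose that $B_2>0$. For an absolute constant $C$,
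\[
 \frac{\CP(\zeta)}{\Delta^2}-\frac1\Delta\le\CP(\mu)\le C\Big(\frac{\CP(\zeta)}{B_2^2}+\frac1{B_2}\Big).
\]
\end{proposition}

\section{Results from random matrices}\label{sec:rmt}

For fixed $k$, the vector $(a_1,\dots,a_k)$ converges in distribution to a vector with almost surely distinct entries, and $a_1\Rightarrow\mathrm{TW}$; see \cite{RRV}. We also need an estimate that reaches the scale $N^{-2/3}$ without losing a power of $N$. Let $\cN(t)=\#\{i:\lambda_i\ge2-t\}$.

\begin{lemma}\label{lem:count}
For $t\ge0$ we have $\E\cN(t)\le C(1+Nt^{3/2})$. For $w>0$ and $j=1,2$,
\begin{equation}\label{eq:local}
 \E\Big|\frac1N\sum_i\frac1{(w+(2-\lambda_i)_+)^j}-s_j(2+w)\Big|
 \le C\big(N^{-1}w^{-j}+N^{-1/2}w^{3/4-j}\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $n(t)\le CNt^{3/2}$ be $N$ times the semicircle mass of $[2-t,2]$. For the Gaussian unitary ensemble, the counting function has mean $n(t)+O(1)$ uniformly in $t$ \cite{GT}. Its variance is at most its mean, because the eigenvalues are determinantal.

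By \cite{FR}, the unitary spectrum has the law of every second point in the union of independent GOE spectra of sizes $N$ and $N+1$, all with the same off-diagonal variance. Interlacing shows that the means of these two GOE counting functions differ by at most one. It follows that $\E\cN(t)=n(t)+O(1)$ and $\Var\cN(t)\le C(1+n(t))$. Therefore $\E|\cN(t)-n(t)|\le C(1+N^{1/2}t^{3/4})$. Now use
\begin{equation}\label{eq:layer}
 \sum_i(w+(2-\lambda_i)_+)^{-j}=\int_0^\infty j(w+t)^{-j-1}\cN(t)\dd t ,
\end{equation}
which holds for every $j>0$, and the corresponding identity for $s_j(2+w)$.
\end{proof}

\begin{lemma}\label{lem:good}
$\lim_{K\to\infty}\liminf_{N\to\infty}\PP(\cE_K)=1$.
\end{lemma}

\begin{proof}
Let $p_i=1+(-a_i)_+$ and take $w=N^{-2/3}$. Since $s_1(2+w)=1+O(\sqrt w)$, \eqref{eq:local} shows that $\sum_ip_i^{-1}-N^{1/3}$ is tight. By \eqref{eq:layer} with $j=7/4$, the sum $\sum_i(1+n_i^2)p_i^{-7/4}$ has bounded mean.

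Put $d_i=a_2-a_i$. Then $d_i-p_i=a_2-1-(a_i)_+$, and $d_i\ge a_2-a_3$ for $i\ge3$. Hence $\sup_{i\ge3}|d_i-p_i|$ and $\sup_{i\ge3}p_i/d_i$ are tight. It follows that both quantities in \eqref{eq:good} are tight. The other conditions in $\cE_K$ concern variables whose limits lie in $(0,\infty)$.
\end{proof}

\section{Mesoscopic external field: $h\sim N^{-1/6}$ and $T<1$}\label{sec:meso}

We prove Theorem \ref{thm:meso}. The sample lies in $\cE_K$, the field satisfies $H\in[K^{-1},K]$, and $N$ is large. Constants, including those in $\lesssim$ and $O(\cdot)$, depend only on $T$ and $K$. Take $k=1$ in Section \ref{sec:mixture} and set
\[
 \Lambda=\beta N^{1/3},\quad q=1-T,\quad \delta=a_1-a_2,\quad d_i=a_2-a_i,\quad c_i=H|n_i|,\quad L=c_1+2\delta+1 .
\]
Then $\Delta=\Lambda\delta$, $D_i=\Lambda d_i$ and $B_i=\Lambda c_i$. The numbers $\delta,c_1,c_2,L$ are of order one. By \eqref{eq:good}, $d_3\gtrsim1$ and $\sum_{i\ge3}(1+c_i^2)d_i^{-j}\lesssim1$ for $j=2,3,4$. Also $H_c\asymp1$, because $n_1^2/\delta^2\le\min_{(a_2,a_1)}S\le S(a_2+\delta/2)\lesssim1$.

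\subsection{The effective potential}

Define
\begin{equation}\label{eq:Phi}
 f(s)=\frac12\min_{w>0}\Big[qw+\frac{s^2}w+\sum_{i\ge2}\frac{c_i^2}{w+d_i}\Big],\qquad
 \Phi(s)=f(s)-\frac{(s-c_1)^2}{2\delta}.
\end{equation}
The minimizer $w=w(s)$ is the unique positive solution of
\begin{equation}\label{eq:w}
 \frac{s^2}{w^2}=\psi(w),\qquad \psi(w):=q-\sum_{i\ge2}\frac{c_i^2}{(w+d_i)^2}.
\end{equation}
For $|s|\le L$ we have $w(s)\asymp1$. The lower bound comes from the term $i=2$, where $d_2=0$. The upper bound holds because the terms $i\ge3$ contribute $O(w^{-1/4})$, by \eqref{eq:good}.

\begin{lemma}\label{lem:Z}
There is a number $\mathcal C$, independent of $s$, such that $\log Z_{\Lambda s}=\mathcal C+\Lambda f(s)+O(1)$ for $|s|\le L$. For these $s$ we also have $\mu_{\Lambda s}(x_1^2+x_2^2\ge c)\ge\frac12$, for a constant $c>0$.
\end{lemma}

\begin{proof}
Let $w=w(s)$, $t=\Lambda w$, $b=\Lambda(s^2+c_2^2)^{1/2}$ and $r_0=b/t\asymp1$. Let $\E_t$ refer to independent Gaussians $y_i$, $i\ge3$, with means $c_i/(w+d_i)$ and variances $1/(\Lambda(w+d_i))$. Integrate out the angle in \eqref{eq:muv} and insert $1=e^{t(1-r^2-|y|^2)/2}$. Up to a factor independent of $s$,
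\begin{equation}\label{eq:Z}
 Z_{\Lambda s}=e^{t/2}\prod_{i\ge3}\Big[\Big(1+\frac w{d_i}\Big)^{-1/2}e^{\frac{\Lambda c_i^2}{2(w+d_i)}}\Big]\;
 \E_t\big[I_0(br)e^{-tr^2/2};\,|y|<1\big].
\end{equation}
Since $N^{1/3}=\Lambda T$, \eqref{eq:good} gives
\[
 \sum_{i\ge3}\log(1+w/d_i)=\Lambda Tw+O(1),\qquad \sum_{i\ge3}(w+d_i)^{-1}=\Lambda T+O(1).
\]
The second identity and \eqref{eq:w} imply that $\E_t|y|^2=1-r_0^2+O(\Lambda^{-1})$. Moreover,
\[
 \Var_t|y|^2=\sum_{i\ge3}\Big[\frac2{\Lambda^2(w+d_i)^2}+\frac{4c_i^2}{\Lambda(w+d_i)^3}\Big]\lesssim\Lambda^{-1}.
\]
By Chebyshev's inequality, with probability at least $\frac12$ we have $|y|<1$ and $|r-r_0|\lesssim\Lambda^{-1/2}$. Now
\[
 I_0(br)e^{-tr^2/2}\asymp e^{b^2/(2t)}(1+br)^{-1/2}e^{-t(r-r_0)^2/2}.
\]
Thus the expectation in \eqref{eq:Z} is $\asymp\Lambda^{-1/2}e^{b^2/(2t)}$, and the region $r<r_0/2$ contributes an exponentially small fraction of it. Collecting the exponents proves both claims.
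\end{proof}

Let $\chi=\min_{[-L,0]}\Phi'$, and let $\bar s$ be a point where the minimum is attained.

\begin{lemma}\label{lem:shape}
\begin{enumerate}
\item[(i)] There is $s_*\in(0,L-1)$, with $s_*\asymp1$, such that $\Phi'(s)\asymp s_*-s$ on $[0,L]$.
\item[(ii)] We have $\chi\asymp H-H_c$.
\item[(iii)] If $\chi\ge0$, then $\Phi'(s)\asymp\chi+(s-\bar s)^2$ on $[-L,0]$. Either $\chi\asymp1$, or $\bar s\in[1-L,-c]$ for a constant $c>0$.
\item[(iv)] If $\chi<0$, there are $s_-<s_+$ in $[1-L,-c]$ such that $\Phi'(s)\asymp(s-s_-)(s-s_+)$ on $[-L,0]$. They satisfy $s_+-s_-\asymp|\chi|^{1/2}$ and
\[
 \Phi(s_-)-\Phi(s_+)=T\cB(H)\asymp|\chi|^{3/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $m=f'(s)=s/w(s)$, so that $\Phi'(s)=m-(s-c_1)/\delta$ and $m^2=\psi(w)<1$. Then $\Phi'(0)=c_1/\delta\asymp1$. Also $\Phi'\ge1$ for $s\le1-L$, and $\Phi'\le-1$ for $s\ge L-1$.

For $w\asymp1$ we have $\psi'\asymp1$ and $-\psi''\asymp1$. Hence the inverse function $\psi^{-1}$ and its first two derivatives are positive and of order one in the relevant range. From $s=m\,\psi^{-1}(m^2)$ we get $\mathrm ds/\mathrm dm\asymp1$ and $\mathrm d^2s/\mathrm dm^2\asymp m$. Therefore
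\begin{equation}\label{eq:third}
 |\Phi''(s)|\lesssim1,\qquad \Phi'''(s)\asymp-s\qquad\text{on }[-L,L].
\end{equation}

(i) On $[0,L]$ the function $\Phi'$ is concave and changes sign once, at a point $s_*$. By concavity, $\Phi'(s)/(s_*-s)\ge\Phi'(0)/s_*$. The bound on $\Phi''$ gives the reverse estimate, and also $s_*\gtrsim1$.

(ii) For $s\le0$ we have $m=-\sqrt{\psi(w)}$, so
\begin{equation}\label{eq:neg}
 \delta\,\Phi'(s)=c_1-(\delta-w)\sqrt{\psi(w)} .
\end{equation}
As $s$ runs from $0$ to $-L$, the value $w(s)$ increases from the zero of $\psi$ to $w(L)\ge L>\delta$. Thus $\delta\chi=c_1-\sqrt P$, where $P=\max_{0<w\le\delta}(\delta-w)^2\psi(w)\in[0,\delta^2]$. It follows that
\[
 \chi\asymp c_1^2-P=\Psi(H^2),\qquad \Psi(u):=\inf_{0<w<\delta}(\delta-w)^2\big(uS(a_2+w)-q\big).
\]
The function $\Psi$ is an infimum of affine functions with slopes at least $n_1^2$, and $\Psi(H_c^2)=0$. It is concave, with $\Psi(0)=-q\delta^2$ and $\Psi(u)\le un_1^2$, so its slopes are $O(1)$ for $u\asymp1$. Hence $\Psi(H^2)\asymp H-H_c$.

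(iii) If $\chi\ge\frac12\min(1,\Phi'(0))$, both sides are of order one. Otherwise $\bar s\in[1-L,-c]$ by \eqref{eq:third}, and $\Phi''(\bar s)=0$. For $p,p'\in[-L,-c]$ and $s\in[-L,0]$, the second divided difference of $\Phi'$ at $p,p',s$ is the average of $\frac12\Phi'''$ over convex combinations of these three points. By \eqref{eq:third} it is $\asymp1$. Take $p=p'=\bar s$.

(iv) The convex function $\Phi'$ has two zeros $s_\pm$ in $[-L,0]$, and they lie in $[1-L,-c]$. The divided difference with $p=s_-$ and $p'=s_+$ gives the formula for $\Phi'$. Minimizing and integrating that formula give the orders of $s_+-s_-$ and of $\Phi(s_-)-\Phi(s_+)$.

It remains to identify the barrier. At either zero, $s=c_1w/(w-\delta)$. Substituting in \eqref{eq:Phi} gives $2\Phi(s_\pm)=J(w(s_\pm))$, where
\[
 J(w)=qw+\frac{c_1^2}{w-\delta}+\sum_{i\ge2}\frac{c_i^2}{w+d_i},\qquad J'(w)=q-H^2S(a_2+w).
\]
By \eqref{eq:neg}, the interval $(w(s_+),w(s_-))$ is exactly the set of $w\in(0,\delta)$ with $J'(w)>0$. Comparison with \eqref{eq:Hc} finishes the proof.
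\end{proof}

\subsection{Analysis of the relaxation time}

Let $\hat\zeta$ be the law of $s=v/\Lambda$. We first show that
\begin{equation}\label{eq:floor}
 \CP(\mu)\gtrsim\Lambda^{-1}.
\end{equation}
By \eqref{eq:v}, $\hat\zeta([-L,L])\ge\frac12$. Fix $|s|\le L$ and measure the angle $\theta$ from the direction $(v,B_2)$. Under $\mu_v$ its conditional density given $y$ is even and $O(\sqrt\Lambda)$. By Lemma \ref{lem:Z}, the linear function $r\sin\theta$ of $(x_1,x_2)$ therefore has variance $\gtrsim\Lambda^{-1}$. So
\[
 2\CP(\mu)\ge\Var_\mu x_1+\Var_\mu x_2\ge\int(\Var_{\mu_v}x_1+\Var_{\mu_v}x_2)\,\zeta(\mathrm dv)\gtrsim\Lambda^{-1}.
\]
Since $\Delta\asymp B_2\asymp\Lambda$, Proposition \ref{prop:1d} and \eqref{eq:floor} yield $\CP(\mu)\asymp\Lambda^{-1}+\CP(\hat\zeta)$.

The log-density of $\hat\zeta$ has derivative $\Lambda(\mu_{\Lambda s}(x_1)-(s-c_1)/\delta)$. This is at least $\Lambda$ for $s\le-L$ and at most $-\Lambda$ for $s\ge L$. By Lemma \ref{lem:Z}, $\hat\zeta$ is thus a bounded perturbation of a measure proportional to $e^{W}\dd s$, where $W$ is continuous and
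\[
 W=\Lambda\Phi\ \text{ on }[-L,L],\qquad W'\ge\Lambda\ \text{ on }(-\infty,-L),\qquad W'\le-\Lambda\ \text{ on }(L,\infty).
\]

Apply \eqref{eq:muck} to $W$ at the point $s_*$ of Lemma \ref{lem:shape}. Since $Z_v$ is even and $c_1>0$, we have $\hat\zeta(s>0)\ge\frac12$. Lemma \ref{lem:shape}(i) shows that $(0,s_*)$ and $(s_*,\infty)$ have comparable masses, so $\hat\zeta(s>s_*)\gtrsim1$. It also gives $\cM_+\lesssim\Lambda^{-1}$. We conclude that
\begin{equation}\label{eq:reduced}
 \tau_N\asymp N(\Lambda^{-1}+\cM_-).
\end{equation}
By Lemma \ref{lem:shape}(ii), $\e\asymp|\chi|+\Lambda^{-2/3}$.

\subsubsection*{Case $H\ge H_c$}

Here $\chi\ge0$, and on $(-\infty,s_*)$ we have $W'(s)\gtrsim\Lambda\min(s_*-s,\ \chi+(s-\bar s)^2,\ 1)$. In any subinterval of length $\varrho$, the points at distance at least $\varrho/4$ from both $\bar s$ and $s_*$ have measure at least $\varrho/4$. The increment of $W$ over the subinterval is therefore $\gtrsim\Lambda\varrho\min(\varrho,\chi+\varrho^2,1)$. For every $s<s_*$ this gives
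\[
 \int_{-\infty}^se^{W-W(s)}+\int_s^{s_*}e^{W(s)-W}
 \lesssim\Lambda^{-1/2}+\min\big((\Lambda\chi)^{-1},\Lambda^{-1/3}\big)
 \lesssim\Lambda^{-1/2}+\ell,\qquad \ell:=(\Lambda\e)^{-1}.
\]
Hence $\cM_-\lesssim\Lambda^{-1}+\ell^2$.

For the lower bound, if $\chi\asymp1$ then $\ell^2\lesssim\Lambda^{-1}$ and there is nothing to prove. Otherwise $\bar s\in[1-L,-c]$, and $W'\lesssim\Lambda(\chi+\ell^2)\lesssim1/\ell$ on $[\bar s-\ell,\bar s+\ell]$. Taking $s=\bar s$ in the definition of $\cM_-$ gives $\cM_-\gtrsim\ell^2$. By \eqref{eq:reduced},
\[
 \tau_N\asymp N\Lambda^{-1}+N(\Lambda\e)^{-2}\asymp N^{2/3}+N^{1/3}\e^{-2}.
\]

\subsubsection*{Case $H<H_c$}

Now $\chi<0$. Put $\ell=\Lambda^{-1/2}\e^{-1/4}$ and $E=W(s_-)-W(s_+)=N^{1/3}\cB(H)$. The function $W$ is monotone on each of $(-\infty,s_-]$, $[s_-,s_+]$ and $[s_+,s_*]$. Consider two points at distance $\varrho$ in one of these intervals. Integrating the bounds of Lemma \ref{lem:shape} over the middle half of the segment between them, we find that their $W$-values differ by
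\[
 \gtrsim\Lambda\varrho\min\big(|\chi|^{1/2}\varrho+\varrho^2,\ \varrho,\ 1\big).
\]
So on each interval, $\int e^{-|W(s')-W(s)|}\dd s'\lesssim\ell$ for every $s$ in that interval. Summing over the three intervals gives, for every $s<s_*$,
\[
 \int_{-\infty}^se^W\lesssim\ell\exp\Big(\max_{(-\infty,s]}W\Big),\qquad
 \int_s^{s_*}e^{-W}\lesssim\ell\exp\Big(-\min_{[s,s_*]}W\Big).
\]
The maximum exceeds the minimum by at most $E$, and hence $\cM_-\lesssim\ell^2e^E$.

Conversely, on each of $[s_--\ell,s_-]$ and $[s_+,s_++\ell]$ the function $W$ varies by $O(\Lambda|\chi|^{1/2}\ell^2+\Lambda\ell^3)=O(1)$. Any $s\in[s_-,s_+]$ then gives $\cM_-\gtrsim\ell^2e^E$. Since $\ell^2\gtrsim\Lambda^{-1}$, \eqref{eq:reduced} becomes
\[
 \tau_N\asymp N\ell^2e^E\asymp N^{2/3}\e^{-1/2}e^{N^{1/3}\cB(H)} .
\]
The order of $\cB(H)$ follows from Lemma \ref{lem:shape}(ii) and (iv). At $H=H_c$ both lines of \eqref{eq:main} are of order $N^{7/9}$. Theorem \ref{thm:meso} is proved. \qed

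\subsection{Discussion of the second well}

Since $f$ is even, $\Phi(s_*)-\Phi(s_-)\ge\Phi(-s_-)-\Phi(s_-)=2c_1|s_-|/\delta\gtrsim1$. The well at $s_-$ thus has weight at most $e^{-cN^{1/3}}$ under $\hat\zeta$. It plays the role of the cone that the spin has abandoned in \cite[Section 11]{BCLW}. Its weight is too small to affect the limiting thermal distribution of an overlap, but it determines the Poincar\'e constant.

\section{Stronger external field: $h\gg N^{-1/6}$}\label{sec:macro}

\subsection{A top eigenvalue of high multiplicity}

\begin{lemma}\label{lem:multi}
Let $67\le k<N$ and use the coordinates \eqref{eq:coord} with $j=k$. Let $\nu\propto e^U\dd x$, where $U=B\cdot y-\frac12y\cdot Dy$ and $D$ is positive semidefinite. Let $t_0>0$ be the solution of
\begin{equation}\label{eq:t0}
 \frac{k-2}{t_0}+\Tr(D+t_0)^{-1}+|(D+t_0)^{-1}B|^2=1 .
\end{equation}
Then
\[
 \CP(\nu)\le\frac{k-2}{(k-66)\,t_0},\qquad \nu(r^2)\ge\frac{k-30}{t_0}.
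\]
\end{lemma}

\begin{proof}
\emph{Step 1: a criterion.} The Ricci curvature of the sphere is $N-2$, and the spherical Hessian of $U$ is at most $-y\cdot\nabla_yU$ times the metric. Put $z=N-2+y\cdot\nabla_yU$. Let $f$ be an eigenfunction for the spectral gap $\rho=1/\CP(\nu)$, and let $\phi=|\nabla f|$. Bochner's formula \cite{BGL} and $|\nabla\phi|\le\|\Hess f\|$ give
\[
 \rho\,\nu(\phi^2)\ge\nu(|\nabla\phi|^2+z\phi^2).
\]
For a vector field $V$, write $\dv_\nu V$ for its divergence with respect to $\nu$ and $\|V\|$ for its length on the sphere. Integration by parts gives
\[
 \nu(\phi^2\dv_\nu V)=-2\nu(\phi\,V\cdot\nabla\phi)\le\nu(|\nabla\phi|^2+\phi^2\|V\|^2).
\]
Consequently
\begin{equation}\label{eq:crit}
 \rho\ge\inf\big(z+\dv_\nu V-\|V\|^2\big).
\end{equation}
Our fields are smooth for $r>0$, with $\|V\|=O(1/r)$ and $\dv_\nu V=O(1/r^2)$. The set $\{r=0\}$ has codimension $k\ge3$, so the integration by parts is valid for them.

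\emph{Step 2: the vector fields.} Put $R=r^2$ and $t=(k-2)/R$. For a field $Y(y)$ with only $y$-components,
\[
 \|Y\|^2=|Y|^2+\frac{(Y\cdot y)^2}R,\qquad
 \dv_\nu Y=\dv_yY+Y\cdot\big(B-(D+t)y\big).
\]
The field $X_0=-y$ therefore satisfies
\begin{equation}\label{eq:X0}
 z+\dv_\nu X_0=t,\qquad \|X_0\|^2\le1/R .
\end{equation}
We add a second field, which replaces $t$ by the constant $t_0$. Let $G=(D+t_0)^{-1}$, $G_t=(D+t)^{-1}$ and $y_0=GB$, and define
\[
 Y=Gy+G_ty_0,\qquad \Theta=\frac R{t_0}+y\cdot Gy+y_0\cdot G_ty_0,\qquad X=\frac Y\Theta .
\]
Direct computation gives
\begin{align*}
 \dv_\nu(Gy)&=\Tr G+y\cdot y_0-|y|^2+(t_0-t)\,y\cdot Gy,\\
 \dv_\nu(G_ty_0)&=|y_0|^2-y\cdot y_0+(t_0-t)\,y_0\cdot G_ty_0+\dv_y(G_ty_0).
\end{align*}
By \eqref{eq:t0}, $\Tr G+|y_0|^2-|y|^2=R-(k-2)/t_0=(t_0-t)R/t_0$. Hence
\begin{equation}\label{eq:divX}
 \dv_\nu X=t_0-t+\frac{\dv_y(G_ty_0)}\Theta-\frac{Y\cdot\nabla_y\Theta}{\Theta^2}.
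\end{equation}

\emph{Step 3: the error terms.} Since $\nabla_yt=2ty/R$,
\[
 \dv_y(G_ty_0)=-\frac{2t}R\,y\cdot G_t^2y_0,\qquad
 \nabla_y\Theta=-\frac{2y}{t_0}+2Gy-\frac{2t}R\,(y_0\cdot G_t^2y_0)\,y .
\]
Let $\ell=1+t_0/t$. We have $G_t\le\ell G$, $tG_t\le I$, $t_0G\le I$ and $1/t_0\le\Theta/R$. With the Cauchy--Schwarz inequality these give
\begin{gather*}
 |y\cdot G_ty_0|\le\sqrt\ell\,\Theta,\qquad t|y\cdot G_t^2y_0|\le\sqrt\ell\,\Theta,\qquad t\,y_0\cdot G_t^2y_0\le\Theta,\\
 |Gy|^2\le\Theta/t_0\le\Theta^2/R,\qquad |G_ty_0|^2\le\Theta/t\le\ell\,\Theta^2/R .
\end{gather*}
Thus $|Y\cdot y|\le2\sqrt\ell\,\Theta$ and $|Y|^2\le4\ell\Theta^2/R$. It follows that $|\dv_y(G_ty_0)|\le2\sqrt\ell\,\Theta/R$, and that each of the three terms of $Y\cdot\nabla_y\Theta$ is at most $4\sqrt\ell\,\Theta^2/R$ in absolute value. With $\omega=\ell/R=(t+t_0)/(k-2)$, we obtain from \eqref{eq:divX} that
\begin{equation}\label{eq:X}
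 |\dv_\nu X-(t_0-t)|\le14\omega,\qquad \|X\|^2\le8\omega .
\end{equation}

\emph{Step 4: conclusion.} Take $V=X_0+(1-\eta)X$ with $\eta=32/(k-2)$. By \eqref{eq:X0} and \eqref{eq:X}, $\|V\|^2\le18\omega$ and
\[
 z+\dv_\nu V-\|V\|^2\ge t+(1-\eta)(t_0-t)-32\omega=(1-2\eta)t_0 .
\]
The first claim follows from \eqref{eq:crit}.

Since $\nu(\dv_\nu X)=0$, \eqref{eq:X} also gives $\nu(t)\le t_0(k+12)/(k-16)$. By Jensen's inequality,
\[
 \nu(R)\ge\frac{k-2}{\nu(t)}\ge\frac{(k-2)(k-16)}{(k+12)\,t_0}\ge\frac{k-30}{t_0}.\qedhere
\]
\end{proof}

\subsection{Analysis}

We prove Theorem \ref{thm:macro}. Put $\kappa=\gamma_0-2$ and $t_*=\beta N\kappa$. We must show that $t_*\CP(\mu)\to1$ in probability.

As $w\downarrow0$, we have $s_1(2+w)\to1$ and $2\sqrt w\,s_2(2+w)\to1$. For $T<1$ this implies $\kappa/h^4\to1/(4(1-T)^2)$ as $h\to0$. Under either hypothesis of the theorem, therefore, $\kappa\asymp h^4$ is bounded and $N\kappa^{3/2}\to\infty$.

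Fix $k\ge67$ and use the mixture \eqref{eq:muv}. After a rotation of the first $k+1$ coordinates, the field $(v,B_{k+1})$ points along the last of them. Then $\mu_v$ has the form required in Lemma \ref{lem:multi}. Equation \eqref{eq:t0} for $t_0=t_0(v)$ reads
\begin{equation}\label{eq:t0v}
 \frac{k-1}{t_0}+\frac{|v|^2+B_{k+1}^2}{t_0^2}+F_N(t_0)=1,\qquad
 F_N(t):=\sum_{i>k+1}\Big[\frac1{t+D_i}+\frac{B_i^2}{(t+D_i)^2}\Big].
\end{equation}

\subsubsection*{Location of $t_0$}

For fixed $c>0$,
\[
 F_N(ct_*)=\frac1N\sum_{i>k+1}\Big[\frac T{c\kappa+\lambda_{k+1}-\lambda_i}+\frac{h^2n_i^2}{(c\kappa+\lambda_{k+1}-\lambda_i)^2}\Big].
\]
We claim that
\begin{equation}\label{eq:FN}
 F_N(ct_*)-\big[Ts_1(2+c\kappa)+h^2s_2(2+c\kappa)\big]\to0\qquad\text{in probability.}
\end{equation}
Let $p_i=c\kappa+(2-\lambda_i)_+$. By \eqref{eq:local} and $h^2\asymp\sqrt\kappa$, the sum $N^{-1}\sum_i(T/p_i+h^2/p_i^2)$ differs from the bracket in \eqref{eq:FN} by $o(1)$ in probability. The bracket is bounded. Inserting the weights $n_i^2$ adds a centered term whose variance, given the eigenvalues, is
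\[
 \frac{2h^4}{N^2}\sum_ip_i^{-4}\le\frac{2h^2}{Nc^2\kappa^2}\cdot\frac{h^2}N\sum_ip_i^{-2}\to0 .
\]
The terms $i\le k+1$ have mean $O(N^{-1}\kappa^{-3/2})$. Finally, $\max_i|c\kappa+\lambda_{k+1}-\lambda_i-p_i|$ is of order $N^{-2/3}=o(\kappa)$ in probability, so changing the denominators causes a relative error $o(1)$. This proves \eqref{eq:FN}.

The bracket in \eqref{eq:FN} equals $1$ at $c=1$. For $c\le2$ its derivative in $c$ is at most $-2\kappa h^2s_3(2+2\kappa)$. This is bounded away from zero, because $s_3(z)=(z^2-4)^{-3/2}$. Hence for each $\eta\in(0,1)$ there is $c_\eta>0$ such that, with probability tending to one,
\begin{equation}\label{eq:sandwich}
 F_N((1-\eta)t_*)>1,\qquad F_N((1+\eta)t_*)<1-c_\eta .
\end{equation}

\subsubsection*{Upper bound}

By \eqref{eq:t0v} and \eqref{eq:sandwich}, $t_0(v)\ge(1-\eta)t_*$ for all $v$. Moreover $\Delta=\beta N^{1/3}(a_1-a_{k+1})=o(t_*)$ in probability. Lemmas \ref{lem:multi} and \ref{lem:mix} give
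\[
 t_*\CP(\mu)\le\frac{k-2}{(k-66)(1-\eta)}+o(1).
\]

\subsubsection*{Lower bound}

The numbers $B_1,\dots,B_{k+1}$ are of order $h\sqrt N=o(t_*)$ in probability. By \eqref{eq:v}, it follows that $\zeta(|v|^2)=o(t_*^2)$ in probability. So \eqref{eq:t0v} and \eqref{eq:sandwich} give $t_0(v)\le(1+\eta)t_*$ on a set of $\zeta$-measure $1-o(1)$. Under $\mu_v$, the $k$ rotated coordinates that carry no field have mean zero. The second part of Lemma \ref{lem:multi} therefore yields
\[
 (k+1)\CP(\mu)\ge\sum_{i\le k+1}\Var_\mu x_i\ge\int\sum_{i\le k+1}\Var_{\mu_v}x_i\;\zeta(\mathrm dv)
 \ge(1-o(1))\frac{k-30}{(1+\eta)t_*}.
\]
Letting $k\to\infty$ and $\eta\to0$ after $N\to\infty$ proves Theorem \ref{thm:macro}. \qed

\subsection{Matching with $h\sim N^{-1/6}$}

Let $T<1$ and $h=H_NN^{-1/6}\to0$, where $H_N\to\infty$ arbitrarily slowly. Theorem \ref{thm:macro} gives
\[
 \tau_N=(1+o(1))\,\frac{4T(1-T)^2}{H_N^4}\,N^{2/3}.
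\]
This has the same power of $N$ as the fast regime of Theorem \ref{thm:meso}. Corollary \ref{cor:law} shows that the hypothesis $H_N\to\infty$ cannot be replaced by a fixed lower bound on $H_N$.

\appendix
\section{Proof of Corollary \ref{cor:law}}

Consider $\cH$ with the auxiliary field strength $h'=\sqrt u\,N^{-1/6}$. Its local minima are the local maxima of $\frac12\sum a_ix_i^2+\sqrt u\sum|n_i|x_i$ on the unit sphere. Their classification is known \cite{Mar}, and we recall the argument.

The critical points are $x_i=\sqrt u|n_i|/(z-a_i)$ with $uS(z)=1$. The Hessian is the restriction of $\diag(a_i-z)$ to $x^\perp$. The unique root $z>a_1$ gives a maximum, and no root $z<a_2$ does. For $a_2<z<a_1$, the Hessian is negative definite exactly when $\sum x_i^2/(z-a_i)<0$, that is, when $S'(z)>0$. On this interval $S$ is strictly convex and diverges at both ends, and the event $u\min S=1$ has probability zero. So the number of local minima of $\cH$ is almost surely $1+\mathbf 1\{H<H_c\}$.

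The Kac--Rice formula for the mean of this number is \cite[equation (9)]{FLD}, which is based on \cite{AB}. In our normalization it states that
\[
 1+\PP(H<H_c)=2\Big(\frac{2+2h'^2}{2+h'^2}\Big)^{1/2}(1+h'^2)^{-N/2}\;\E\exp\Big(\frac{Nh'^2\lambda_1^2}{4(2+h'^2)}\Big).
\]
We take the limit as in \cite{FLD}. We have
\[
 -\frac N2\log(1+h'^2)+\frac{Nh'^2}{2+h'^2}\to-\frac{u^3}{24},\qquad
 \Xi_N:=\frac{Nh'^2(\lambda_1^2-4)}{4(2+h'^2)}\Rightarrow\frac u2\,\mathrm{TW}.
\]
The variables $e^{\Xi_N}$ are bounded in $L^2$ for large $N$. Indeed, if $|\lambda_1|\le3$ then $\Xi_N\le u(a_1)_+$, and $\PP(a_1>t)\le Ce^{-t^{3/2}/C}$ for $0\le t\le N^{2/3}$ by \cite{LR}. Otherwise $\Xi_N\le uN^{2/3}\lambda_1^2$, and Gaussian concentration gives $\PP(\|M\|>t)\le2e^{-N(t-2)^2/4}$ for $t\ge3$. This proves the second equality in \eqref{eq:law}.

The limit is a real analytic, nonincreasing function of $u$ that equals $1$ at $u=0$. It tends to $0$ as $u\to\infty$, because $H_c$ is bounded on each $\cE_K$. It is therefore strictly decreasing and takes values in $(0,1)$ for $u>0$. By its continuity, $\limsup_N\PP(|H-H_c|\le\eta)\to0$ as $\eta\to0$.

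Finally, take $K\ge\max(H,H^{-1})$. On $\cE_K\cap\{|H-H_c|>\eta\}$ and for large $N$, Theorem \ref{thm:meso} shows that $\tau_N>\theta_N$ if and only if $H<H_c$. Letting $\eta\to0$ and $K\to\infty$ gives the first equality in \eqref{eq:law}. \qed

\end{document}
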